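\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,fullpage,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\X}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\de}{\mathrm d}
\newcommand{\ov}{\overline}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title[A sharp depth threshold]{A sharp depth threshold for the mean-field limit of mixtures of quantum experts}
\author{Claude}
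\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many experts a mixture of quantum experts needs, in the worst case, for its generated function to follow the mean-field limit up to a finite time $T$. The experts are circuits of one- and two-qubit gates in which each parameter appears once. They are initialized uniformly and trained by gradient flow on $n$ examples, with labels and observable bounded by one. Even for global observables, the answer is governed by the largest number $K$ of trainable gates in the light cone of an input qubit, whatever the numbers of qubits and parameters. For a small fixed accuracy, it is $\Theta((1+KT)^2)$ if $n=1$ and $\exp\Theta(1+KnT)$ if $n\ge2$. Hence, for fixed $T$ and $n\geq2$, the mean-field limit for $N$ experts holds uniformly over circuits of depth up to $\log_2\log N-O(1)$, and fails for some circuits of depth $\log_2\log N+O(1)$. We also construct one sequence of circuits of growing depth for which the mixture follows the mean-field trajectory at depth below $(1-\epsilon)\log_2\log N$, and runs along that trajectory exactly twice as fast at depth above $(1+\epsilon)\log_2\log N$.
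\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Much of the mathematical understanding of large learning models comes from limits in which the model becomes infinitely wide. Such a limit is informative only if it describes models of a size that can be built. This issue is pressing in quantum machine learning, where a function is generated by measuring an observable at the output of a parametric circuit, and each circuit must run on scarce hardware. One way to obtain a wide model from small devices is to average many copies of a circuit, each with its own parameters \cite{MPD,TBD}.

The resulting model is a \emph{mixture of experts}. If $f(\theta,x)$ is the output of one expert with parameters $\theta\in\T^d$ on the input $x$, the mixture and its training by gradient flow are given by
\begin{equation}\label{eq:model}
F(\Theta,x)=\frac1N\sum_{i=1}^Nf(\theta^i,x),\qquad
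\frac{\de\Theta_t}{\de t}=-N\nabla\mathcal L(\Theta_t),\qquad
\mathcal L(\Theta)=\frac12\sum_{j=1}^n\big(F(\Theta,x_j)-y_j\big)^2 .
\end{equation}
Ref.~\cite{MPD} shows that the empirical measure of the trained parameters approaches the solution of a nonlinear continuity equation. For $d>4$, the expected squared Wasserstein distance is at most $C(N^{-2/d}+N^{-1/2})$, where $C$ grows with $d$ and with the training time. Ref.~\cite{MH} adds a central limit theorem. Both works keep the circuit fixed as $N\to\infty$.

Two of the questions raised in \cite[Section 5]{MPD} are whether the dependence on $d$ can be made polynomial, and whether the experts can grow with $N$, so that the limits of infinite depth and infinite width can be taken together. At initialization, exponentially many points in $d$ are already needed to approximate the uniform measure on $\T^d$. We therefore study both questions for the generated function, as Ref.~\cite{MPD} proposes for the second one.

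For classical networks, Ref.~\cite{MMM} obtains dimension-free bounds on the generated function from dimension-free bounds on the derivatives of a neuron. Refs.~\cite{GWB,GB} go beyond Gr\"onwall's inequality under assumptions on the limiting flow. In the opposite direction, instabilities are known to spoil the Vlasov limit at times of order $\log N$ \cite{HN}. The lower bound closest to ours is that of Ref.~\cite{WY}. It constructs classical networks with two inputs that fit the data earlier than their limit, with a time-uniform error that decays only as a power of $1/\log N$. Its initial laws have atoms or are concentrated near atoms. In the model \eqref{eq:model} we do not have this freedom: the initial law is uniform, and the circuits considered here generate trigonometric polynomials of degree at most one in each parameter.

On the quantum side, light cones control the Gaussian limit of a single wide circuit whose observable is a sum of single-qubit terms \cite{GD}. The observable in \cite{MPD} is arbitrary, so its light cone may be the whole circuit.

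\subsection{Our results}
We show that the relevant quantity is the \emph{cone size} $\kappa$, the largest number of trainable gates in the future light cone of one \emph{input} qubit. Our bounds in terms of $\kappa$ are matched by examples. The formal version of the next statement is in Theorem~\ref{thm:main} and Corollary~\ref{cor:main}.

\begin{thm}\label{thm:informal}
Consider experts made of one- and two-qubit gates, with each parameter used once, an observable of norm at most one, and any number of qubits. Initialize the parameters independently and uniformly, and train on $n$ examples with labels in $[-1,1]$. Fix a class in the table below, with $L$ larger than a constant. Let $N_*$ be the least number of experts from which on, for every expert in the class and every training set, the generated function at each input and each time $t\le T$ is within $\varepsilon$ of its mean-field limit in expectation. For all $\varepsilon$ below a constant,
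\[
N_*\asymp\frac{(1+KT)^2}{\varepsilon^2}\quad\text{if }n=1,\qquad\qquad
\log N_*\asymp KnT+\log\frac1\varepsilon\quad\text{if }n\ge2 .
\]
All constants are universal, except that they depend on $D$ for lattices.
\end{thm}

\begin{center}
\begin{tabular}{lll}
\toprule
Class of experts & $K$ & Critical depth ($n\ge2$ and $T$ fixed)\\
\midrule
Cone size at most $K$ & $K$ & \\
Depth $L$ & $2^L$ & $\log_2\log N+O(1)$\\
Depth $L$, average of single-qubit observables & $2^{L/2}$ & $2\log_2\log N+O(1)$\\
Depth $L$ on the lattice $\mathbb Z^D$ & $L^{D+1}$ & $\Theta\big((\log N)^{1/(D+1)}\big)$\\
Trainable gates with dephasing $\gamma\in(0,1]$ & $1/\gamma$ & none, for fixed $\gamma$\\
\bottomrule
\end{tabular}
\end{center}

Thus the number of parameters may grow arbitrarily fast with $N$, while the depth of a general circuit may grow only doubly logarithmically. Our examples with cone size $K$ have $3K$ parameters, so no general bound polynomial in $d$ holds once there are two training examples. We can also describe exactly what happens above the threshold in one example (see Theorem~\ref{thm:qdouble}).

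\begin{thm}\label{thm:informal2}
There are an explicit sequence of experts of depth $L$, independent of $N$, two training examples $(x_\pm,\pm1)$, and a continuous strictly increasing function $\Gamma$ with the following property. Let $L,N\to\infty$ and fix $t>0$. The mean-field prediction on $x_\pm$ at time $t$ tends to $\pm\Gamma(t)$, while in probability
\[
F(\Theta_t,x_\pm)\longrightarrow
\begin{cases}
\pm\Gamma(t)&\text{if }\ \limsup L/\log_2\log N<1,\\
\pm\Gamma(2t)&\text{if }\ \liminf L/\log_2\log N>1.
\end{cases}
\]
\end{thm}

Above the threshold the mixture still has a deterministic limit, but the continuity equation predicts it wrongly. Changing the learning rate does not help, since it rescales time in both flows.

The proofs rest on two new ingredients. The first is Lemma~\ref{lem:cone}, which bounds the Hessian of an expert by $8\kappa$ at every point and for every observable. Concentration estimates for shallow circuits are known \cite{DMRF,AM}, but counting pairs of overlapping light cones gives $4^L$ in place of $2^L$, and would misplace the threshold by a factor of two. The passage from this lemma to the exponential upper bound is the standard coupling argument \cite{Sz,MMM}.

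The second ingredient is a pair of explicit examples. The main one uses delayed loss of stability \cite{Ne}, which is known to be destroyed by external noise \cite{BG}. Here the flow is noiseless, and the sampling error of the initialization plays the role of the noise. We embed the examples in shallow circuits through the phase amplification of GHZ states, borrowed from quantum metrology \cite{GLM}.

The lower bounds are worst-case statements. For $n\ge2$ they use a symmetry of the training problem and an observable with one very small coefficient. The experts vary along the sequence, so we do not settle the question of \cite{WY} about a single fixed network.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:general} proves upper and lower bounds that do not involve circuits. Section~\ref{sec:quantum} transfers them to quantum experts, and Section~\ref{sec:concl} lists some remaining questions.

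\section{Preliminaries and notation}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm of parameters, and $\|\cdot\|$ for the norms of state vectors and operators. The letters $c,C$ denote positive constants that may change from line to line and are universal unless otherwise stated. The notation $a\asymp b$ means $cb\le a\le Cb$.

\subsection{Training data}
An \emph{expert} is a function $f:\T^d\times\X\to[-1,1]$, smooth in the first variable. Here $\T=\mathbb R/2\pi\mathbb Z$, and the dimension $d$ and the finite input set $\X$ may depend on the expert. A training set is $\mathcal D=\{(x_j,y_j)\}_{j=1}^n\subset\X\times[-1,1]$.

\subsection{The particle system and its mean-field limit}
Set
\[
b(\theta,\mu)=\sum_{j=1}^n\nabla f(\theta,x_j)\Big(y_j-\int f(\cdot,x_j)\,\de\mu\Big).
\]
Let $\theta_0^1,\dots,\theta_0^N$ be independent with the uniform law $\mu_0$. The flow \eqref{eq:model} and its mean-field counterpart are
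\begin{equation}\label{eq:flows}
\dot\theta^i_t=b\Big(\theta^i_t,\frac1N\sum_{l=1}^N\delta_{\theta^l_t}\Big),\qquad\qquad
\dot{\ov\theta}{}^i_t=b(\ov\theta^i_t,\mu_t),\quad \mu_t=\operatorname{Law}(\ov\theta^i_t),\quad\ov\theta^i_0=\theta^i_0 .
\end{equation}
The field $b$ is Lipschitz in $\theta$ and, for the Wasserstein distance, in $\mu$. Hence both problems have unique solutions, the $\ov\theta^i$ are independent, and $\mu_t$ solves $\partial_t\mu_t+\nabla\cdot(b(\cdot,\mu_t)\mu_t)=0$ \cite[Theorems 2.1 and 3.1]{MPD}. The corresponding generated functions are
\[
F^N_t(x)=\frac1N\sum_{i=1}^Nf(\theta^i_t,x),\qquad \ov F_t(x)=\int f(\cdot,x)\,\de\mu_t .
\]

\subsection{The worst-case error}
\begin{defn}
For a class $\cC$ of experts, let
\[
\cE_\cC(N,n,T)=\sup_{f\in\cC}\ \sup_{|\mathcal D|=n}\ \sup_{0\le t\le T}\ \sup_{x\in\X}\ \E\big|F^N_t(x)-\ov F_t(x)\big| .
\]
We denote by $N_*$ the least $N_0$ such that $\cE_\cC(N,n,T)\le\varepsilon$ for all $N\ge N_0$.
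\end{defn}

Our lower bounds come from the following small class.

\begin{defn}
An expert $g$ on $\T^3$ is \emph{elementary} if each $g(\cdot,x)$ is a linear combination of the monomials $e_1(\vartheta_1)e_2(\vartheta_2)e_3(\vartheta_3)$, with $e_1,e_2,e_3\in\{1,\cos,\sin\}$, whose coefficients have absolute values summing to at most one. We write $\cE_{\rm el}$ for the error of this class.
\end{defn}

Let $Y_1,\dots,Y_N$ be independent copies of a variable $Y$ with $|Y|\le M$ and $\operatorname{Var}Y\ge c_1M^2$. Their centered average has second moment at least $c_1M^2/N$ and fourth moment at most $CM^4/N^2$. The Paley--Zygmund inequality gives
\begin{equation}\label{eq:PZ}
\PP\Big(\Big|\frac1N\sum_iY_i-\E Y\Big|\ge\frac{cM}{\sqrt N}\Big)\ge c,
\end{equation}
with $c$ depending only on $c_1$. Taking $g=\sin\vartheta_1$ and $t=0$, we obtain
\begin{equation}\label{eq:MC}
\cE_{\rm el}(N,n,T)\ge c/\sqrt N .
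\end{equation}

\section{Upper and lower bounds for general experts}\label{sec:general}

\subsection{Upper bounds}
\begin{ass}\label{ass}
There is $\Lambda>0$ such that $|\nabla f(\theta,x)|^2\le\Lambda$ and $\|\nabla^2f(\theta,x)\|\le\Lambda$ for all $\theta$ and $x$.
\end{ass}

\begin{prop}\label{prop:upper}
Under Assumption~\ref{ass}, for all $t\geq0$ and $x\in\X$,
\[
\E|F^N_t(x)-\ov F_t(x)|\le e^{3\Lambda nt}/\sqrt N .
\]
If $n=1$, the right-hand side can be replaced by $(1+\Lambda t)/\sqrt N$.
\end{prop}

\begin{proof}
Let $\Delta_t^2=\frac1N\sum_i|\theta^i_t-\ov\theta^i_t|^2$ and $\zeta_t(x)=\frac1N\sum_if(\ov\theta^i_t,x)-\ov F_t(x)$. Then
\[
\E|\zeta_t(x)|\le N^{-1/2},\qquad |F^N_t(x)-\ov F_t(x)|\le\sqrt\Lambda\,\Delta_t+|\zeta_t(x)| .
\]
The residuals are bounded by $2$, so \eqref{eq:flows} gives
\[
|\dot\theta^i_t-\dot{\ov\theta}{}^i_t|\le2n\Lambda|\theta^i_t-\ov\theta^i_t|+\sqrt\Lambda\sum_{j=1}^n\big(\sqrt\Lambda\,\Delta_t+|\zeta_t(x_j)|\big).
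\]
By Minkowski's inequality, $\E\Delta_t\le\int_0^t\big(3n\Lambda\,\E\Delta_r+n\sqrt{\Lambda/N}\big)\de r$. Gr\"onwall's inequality yields $\sqrt\Lambda\,\E\Delta_t\le(e^{3\Lambda nt}-1)/(3\sqrt N)$, and the first claim follows.

Let now $n=1$, and let $(\Phi_s)_{s\in\mathbb R}$ be the flow of $\nabla f(\cdot,x_1)$. Set $G_N(s)=\frac1N\sum_if(\Phi_s\theta^i_0,x_1)$ and $G=\E G_N$. Then $\theta^i_t=\Phi_{s_N(t)}\theta^i_0$ and $\ov\theta^i_t=\Phi_{\ov s(t)}\theta^i_0$, where the two clocks start at zero and solve
\[
\dot s_N=y_1-G_N(s_N),\qquad\dot{\ov s}=y_1-G(\ov s).
\]
Since $G_N$ is nondecreasing, $\frac{\de}{\de t}|s_N-\ov s|\le|G_N(\ov s)-G(\ov s)|$ almost everywhere. Therefore $\E|s_N(t)-\ov s(t)|\le t/\sqrt N$. The map $s\mapsto f(\Phi_s\theta,x)$ is $\Lambda$-Lipschitz, so $|F^N_t(x)-\ov F_t(x)|\le\Lambda|s_N(t)-\ov s(t)|+|\zeta_t(x)|$. This proves the second claim.
\end{proof}

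\subsection{A mixture that trains twice as fast as its limit}
For $0<\delta\le\eta\le1$ and $(u,\phi,w)\in\T^3$, define
\begin{equation}\label{eq:example}
A=\sin u\,(\eta+1-\cos\phi),\qquad B=\eta\sin w+\delta\sin\phi,\qquad g(\cdot,x_\pm)=\frac{B\pm A}5 .
\end{equation}
This expert is elementary. We train it on the two examples $(x_\pm,\pm1)$. Writing $\av\cdot$ for the average with respect to $\mu$, we have
\[
b(\cdot,\mu)=\tfrac2{25}\big[(5-\av A)\nabla A-\av B\nabla B\big],\qquad 2\le5-\av A\le8 .
\]
For either flow in \eqref{eq:flows}, introduce a clock $s$, starting at zero, and a function $\rho$ by
\begin{equation}\label{eq:clock}
\frac{\de s}{\de t}=\frac2{25}(5-\av A),\qquad\rho=-\frac{\av B}{5-\av A}.
\end{equation}
A prime will denote $\de/\de s$. With $z=\operatorname{artanh}(\sin u)$ and $p=\delta\rho$, each particle satisfies $w'=\eta\rho\cos w$ and
\begin{equation}\label{eq:planar}
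z'=\eta+1-\cos\phi,\qquad\phi'=\tanh z\,\sin\phi+p(s)\cos\phi .
\end{equation}
Along a solution we write $A(s)=\tanh z\,(\eta+1-\cos\phi)$.

The mechanism is the following. The line $\phi=0$ attracts for $z<0$ and repels for $z>0$. A particle that lands on it at $z=-a$ drifts along it at speed $\eta$. If $p=0$, the particle must undo all the contraction before it can leave, and it stays until $z=a$. A small nonzero $p$ erases this memory, and the particle leaves at $z=0$, after half the time.

To make this precise, associate with an initial condition $(z_0,\phi_0)$ the numbers
\[
R=\cosh z_0\,\cos^2\frac{\phi_0}2,\qquad
a=\begin{cases}\operatorname{arcosh}R&\text{if }z_0<0\text{ and }R>1,\\0&\text{otherwise.}\end{cases}
\]

\begin{lem}\label{lem:delay}
Fix $(z_0,\phi_0)$ with $z_0\ne0$, $0<|\phi_0|<\pi$ and $R\ne1$. Let $\eta\to0$, and consider \eqref{eq:planar} in one of two cases:
\begin{itemize}
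\item[(a)] $p\equiv0$. In this case set $\sigma_*=2a$.
\item[(b)] $p$ is continuous and $p_0\le|p|\le\eta^2$, where $p_0>0$ satisfies $\eta\log p_0\to0$. In this case set $\sigma_*=a$.
\end{itemize}
Then $A(\sigma/\eta)\to2\cdot\mathbf 1\{\sigma>\sigma_*\}$, uniformly in $p$ and for $\sigma$ in compact subsets of $(0,\infty)\setminus\{\sigma_*\}$.
\end{lem}

\begin{proof}
We regard $\phi$ as real-valued. Constants may depend on $(z_0,\phi_0)$ and on the auxiliary numbers $\beta,\epsilon$ below, but not on $\eta$ or $p$. Note that $z'\ge\eta$.

\emph{Step 1: escape.} Fix $\beta>0$, and suppose that $z\ge\beta$ and $\cos\phi\le1-\beta$ at some time. From then on,
\[
(\cos\phi)'\le-\tanh\beta\,(1-\cos^2\phi)+\eta^2 .
\]
For any $\epsilon\in(0,1)$ and all small $\eta$, the value $\cos\phi$ therefore falls below $-1+\epsilon$ within a bounded time and stays there. After that $z'\ge1$. Hence $|A-2|\le3\epsilon$ at all times after a further bounded delay. We say that the particle has \emph{escaped}.

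\emph{Step 2: the unperturbed flow.} Let $(z^0,\phi^0)$ be the solution with $\eta=p=0$. Differentiation shows that $\cosh z^0\cos^2(\phi^0/2)$ is constant, equal to $R$.

If $z_0>0$, Step 1 applies at time zero. If $R<1$, then $(z^0)'=1-\cos\phi^0\ge2(1-R)$. By continuous dependence, Step 1 then applies at a bounded time. This proves the lemma when $a=0$.

From now on let $a>0$. Then $\cosh z^0\ge R$ forces $z^0\le-a$. Consequently $\phi^0(s)\to0$ and $z^0(s)\to-a$ as $s\to\infty$.

\emph{Step 3: the drift.} Fix $\epsilon\in(0,a)$. Let $s_\epsilon$ and $s_*$ be the times at which $z=-\epsilon$ and $z=0$; both are at most $|z_0|/\eta$. Almost everywhere,
\[
|\phi|'\le\tanh z\,\sin|\phi|+\eta^2 .
\]
On $[0,s_*]$ this gives $|\phi|'\le\eta^2$ and $|\phi|\le|\phi_0|+\eta|z_0|$, which stays away from $\pi$. On $[0,s_\epsilon]$ it then gives $|\phi|'\le-c|\phi|+\eta^2$, so
\begin{equation}\label{eq:decay}
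|\phi(s)|\le\pi e^{-cs}+C\eta^2\qquad(0\le s\le s_\epsilon).
\end{equation}
For fixed $M$ we have $z(M)\to z^0(M)\le-a$. Thus $s_\epsilon>M$ for small $\eta$, and \eqref{eq:decay} implies
\[
0\le-\epsilon-z(M)-\eta(s_\epsilon-M)=\int_M^{s_\epsilon}(1-\cos\phi)\,\de s\le Ce^{-2cM}+C\eta^3 .
\]
Letting $\eta\to0$ and then $M\to\infty$ gives $\eta s_\epsilon\to a-\epsilon$. Since $0\le s_*-s_\epsilon\le\epsilon/\eta$ and $\epsilon$ is arbitrary, $\eta s_*\to a$.

Moreover, by \eqref{eq:decay} and $|\phi|'\le\eta^2$, we have $\phi\to0$ uniformly on $[\sigma_0/\eta,s_*]$ for every $\sigma_0>0$. As $|A|\le\eta+\phi^2/2$, the lemma follows for $\sigma<a$.

\emph{Step 4: case (a).} The pair $(-z(2s_*-s),\phi(2s_*-s))$ solves \eqref{eq:planar} and agrees with $(z,\phi)$ at $s=s_*$. The two solutions therefore coincide. By Step 3, $A\to0$ uniformly on $[\sigma_0/\eta,2s_*-\sigma_0/\eta]$. At time $2s_*$ the particle is at $(|z_0|,\phi_0)$, and it escapes by Step 1. Since $2\eta s_*\to2a$, case (a) is proved.

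\emph{Step 5: case (b).} The function $p$ has constant sign. By the symmetry $(\phi,p)\mapsto(-\phi,-p)$, we may assume $p\ge p_0$.

Take $\epsilon=a/2$. By \eqref{eq:decay}, $|\phi|\le\pi/3$ from a bounded time until $s_\epsilon$. During this period, $\phi'\ge c|\phi|+p_0/2$ whenever $\phi\le0$. So $\phi$ becomes nonnegative within a time $O(\log(1/p_0))=o(1/\eta)$, hence before $s_\epsilon$. It remains nonnegative, because $\phi'=p>0$ at $\phi=0$.

We have $\phi(s_*)<\pi$. For $s>s_*$, we have $\phi'=-\tanh z<0$ at $\phi=3\pi/2$. Thus $\phi\in[0,3\pi/2]$ for all $s\ge s_*$.

Now fix $\beta\in(0,1/2)$. After the time $s_*+\beta/\eta$ we have $z\ge\beta$, and so $\phi'\ge c\phi+p_0/2$ whenever $\phi\le\pi/3$. Within a further time $o(1/\eta)$, the angle $\phi$ lies in $[\pi/3,3\pi/2]$, and the particle escapes by Step 1. Since $\beta$ is arbitrary, this proves the claim for $\sigma>a$.
\end{proof}

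Under the uniform initialization, $(z_0,\phi_0)$ has a positive density on $\mathbb R\times(-\pi,\pi)$. Hence $Q(\sigma)=\PP(a\le\sigma)$ is continuous and strictly increasing on $[0,\infty)$. The same is true of
\begin{equation}\label{eq:Gamma}
J(\sigma)=\frac{25}2\int_0^\sigma\frac{\de r}{5-2Q(r)}\qquad\text{and}\qquad\Gamma(t)=\frac25\,Q\big(J^{-1}(t/2)\big).
\end{equation}

\begin{thm}\label{thm:double}
Consider the example \eqref{eq:example} along a sequence with $\eta\to0$, and fix $t>0$.
\begin{itemize}
\item[(I)] We have $\ov F_{t/\eta}(x_\pm)\to\pm\Gamma(t)$.
\item[(II)] If also $N\to\infty$, $\delta\sqrt N/\eta\to0$ and $\eta\log\delta\to0$, then $F^N_{t/\eta}(x_\pm)\to\pm\Gamma(2t)$ in probability.
\end{itemize}
\end{thm}

\begin{proof}
We begin with (II), where $\av\cdot$ is the empirical average. Let $\xi(s)=\av{\sin w}$. By the central limit theorem, the event $\{\eta|\xi(0)|\ge4\delta\}$ has probability tending to one. On this event, as long as $|\xi|\le\frac32|\xi(0)|$,
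\[
|\xi'|\le\eta|\rho|\le\tfrac\eta2(\eta|\xi|+\delta)\le\eta^2|\xi(0)| .
\]
Hence $|\xi-\xi(0)|\le|\xi(0)|/2$ for $s\le1/(2\eta^2)$. On this interval $\delta\le|\av B|\le2\eta$, and so
\[
\delta^2/8\le|p|\le\eta^2 .
\]
We only need times $s=O(1/\eta)$, so we may extend $p$ as a constant beyond this interval. Every particle then falls under case (b) of Lemma~\ref{lem:delay}.

The function $p$ depends on all the particles, and this is where we use that the lemma is uniform in $p$. Let $I\subset(0,\infty)$ be a compact interval and let $\sigma\in I$. Define
\[
e(z_0,\phi_0)=\sup_p\ \sup_{r\in I}\big|A(r/\eta)-2\cdot\mathbf 1\{a\le\sigma\}\big|,
\]
where $p$ ranges over the continuous functions with $\delta^2/8\le|p|\le\eta^2$. This deterministic function is bounded by $5$. It is measurable, since the supremum and infimum of $A(r/\eta)$ over $p$ and $r$ are semicontinuous in $(z_0,\phi_0)$. By the lemma, $e\to0$ almost everywhere on $\{a\notin I\}$. Dominated convergence and the law of large numbers give
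\begin{equation}\label{eq:local}
\limsup\ \E\sup_{r\in I}\big|\av A(r/\eta)-2Q(\sigma)\big|\le5\,\PP(a\in I).
\end{equation}

Taking $I=\{\sigma\}$ shows that $\av A(\sigma/\eta)\to2Q(\sigma)$ in $L^1$ for each $\sigma>0$. Let $s_N(t)$ be the clock \eqref{eq:clock} and $t_N(s)$ its inverse. Then
\[
\eta\,t_N(\sigma/\eta)=\frac{25}2\int_0^\sigma\frac{\de r}{5-\av A(r/\eta)}\longrightarrow J(\sigma)\quad\text{in }L^1 .
\]
By monotonicity, $\eta\,s_N(t/\eta)\to J^{-1}(t)$ in probability. Apply \eqref{eq:local} to intervals shrinking to $\sigma=J^{-1}(t)$. It follows that $\av A$, evaluated at the training time $t/\eta$, tends to $2Q(J^{-1}(t))=5\Gamma(2t)$ in probability. Since $|B|\le2\eta$, assertion (II) follows.

For (I), observe that $A$ is even and $B$ is odd under $(\phi,w)\mapsto(-\phi,-w)$. The image of $\mu_0$ under the flow of $\nabla A$ is invariant under this map, so it has $\av B=0$. Run with the clock \eqref{eq:clock}, this flow is therefore the unique mean-field solution. We are in case (a) of Lemma~\ref{lem:delay}, and the preceding computation applies with $Q(\sigma/2)$ in place of $Q(\sigma)$. The function $J(\sigma)$ is then replaced by $2J(\sigma/2)$. The rescaled clock tends to $2J^{-1}(t/2)$, and $\av A$ tends to $2Q(J^{-1}(t/2))=5\Gamma(t)$.
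\end{proof}

\begin{cor}\label{cor:exp}
There is $c>0$ such that $\cE_{\rm el}(N,n,T)\ge c$ whenever $n\ge2$ and $N\le e^{cnT}$.
\end{cor}

\begin{proof}
Otherwise there is a sequence of triples $(N,n,T)$, with $n\ge2$, whose $l$-th term satisfies $\cE_{\rm el}<1/l$ and $\log N\le nT/l$. By \eqref{eq:MC}, $N\to\infty$, and hence $nT\to\infty$.

Set $\nu=\lfloor n/2\rfloor$, $\eta=1/(\nu T)$ and $\delta=\eta/N$. The hypotheses of Theorem~\ref{thm:double} hold along this sequence. Take $\nu$ inputs on which the expert and the label are those of $x_+$, and $\nu$ inputs on which they are those of $x_-$. If $n$ is odd, add one input on which the expert vanishes.

The field $b$ is then $\nu$ times that of \eqref{eq:example}, so time $T$ corresponds to time $1/\eta$ in Theorem~\ref{thm:double}. The expected error at that time tends to $\Gamma(2)-\Gamma(1)>0$, a contradiction.
\end{proof}

\subsection{A single training example}
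For $n=1$, the sampling error can only shift the clock. To make this shift visible, we let a positive fraction of the experts leave a bottleneck at almost the same late time.

\begin{prop}\label{prop:one}
We have $\cE_{\rm el}(N,1,T)\ge c\min\{1,(1+T)/\sqrt N\}$.
\end{prop}

\begin{proof}
By \eqref{eq:MC}, we may assume that $N$ and $T$ exceed large constants. For $0<\eta\le1/2$, let
\[
V(u,v)=\cos(u-v)+(1+\eta^2)(\sin u+\sin v)-\sin(u+v).
\]
The expert $V/7$ is elementary, and $|V|\le9/2$. We train it with label $1$. Let $\Phi_s$ be the flow of $\nabla V$. All constants below are independent of $\eta$.

\emph{Step 1: the bottleneck.} In the coordinates $\alpha=(u+v)/2$ and $\beta=(u-v)/2$, the flow reads
\[
\alpha'=h(\alpha)-(1+\eta^2)\cos\alpha\,(1-\cos\beta),\qquad
\beta'=-\sin\beta\,\big(2\cos\beta+(1+\eta^2)\sin\alpha\big),
\]
where $h(\alpha)=\eta^2\cos\alpha+(1-\cos\alpha)(1+2\cos\alpha)$. On $[-1,1]$ we have $h\asymp\eta^2+\alpha^2$ and $|\partial_\alpha h|\le C\sqrt h$. Set
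\[
\omega(\alpha)=\int_{-1/2}^\alpha\frac{\de r}{h(r)},\qquad s_1=\omega(1/2)\asymp1/\eta .
\]
Since $|\partial_\alpha h^{-1/2}|\le C/h$, we have $h^{-1/2}\le C(1+|\omega|)$ on $[-1,1]$.

Let $E$ be the set of initial conditions with $|\alpha+1/2|\le\epsilon$ and $|\beta|\le\epsilon$, where $\epsilon\le1/4$ is a small constant. Starting from $E$, the second equation gives $|\beta(s)|\le\epsilon e^{-s/3}$. The phase error $\tau(s)=\omega(\alpha(s))-s$ satisfies $|\tau(0)|\le C\epsilon$. As long as $|\alpha|\le1$ and $|\tau|\le1$,
\[
|\tau'|\le\beta^2/h(\alpha)\le C\epsilon^2e^{-2s/3}(1+s)^2,
\]
so that $|\tau|\le C\epsilon$. For $s\le s_1+\epsilon$ this implies $|\alpha|\le1/2+C\epsilon$. If $\epsilon$ is small, both conditions therefore persist on $[0,s_1+\epsilon]$.

In particular, $\alpha=1/2+O(\epsilon)$ and $\beta=O(\epsilon)$ when $|s-s_1|\le\epsilon$. At such points $\alpha'\ge c$, and $V\le1+\frac52\sin\frac12-\sin1+O(\epsilon)\le\frac32$. We now fix $\epsilon$. Since $V$ increases along the flow, every $\vartheta\in E$ satisfies
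\begin{equation}\label{eq:bottle}
V(\Phi_s\vartheta)\le\tfrac32\quad(0\le s\le s_1),\qquad\qquad\tfrac{\de}{\de s}V(\Phi_s\vartheta)\ge c\quad(|s-s_1|\le\epsilon).
\end{equation}
On a fixed neighbourhood $E'$ of $u=v=\pi/2$ we have $V\ge2$. Hence $V(\Phi_s\vartheta)\ge2$ for $\vartheta\in E'$ and $s\ge0$.

\emph{Step 2: the clock.} Let $G_N(s)=\frac1N\sum_iV(\Phi_s\vartheta^i_0)$ and $G=\E G_N$. The particle system and its limit reach the clock value $s_1$ at the training times
\[
t_N=\int_0^{s_1}\frac{49\,\de s}{7-G_N(s)},\qquad\ov t=\int_0^{s_1}\frac{49\,\de s}{7-G(s)}\le Cs_1 .
\]
Choose $\eta=C'/T$ with $C'$ large, so that $\ov t\le T$ and $s_1\asymp T$. Expanding the integrand gives
\[
t_N-\ov t=\frac1N\sum_iY(\vartheta_0^i)-\E Y+\mathcal R,\qquad
Y(\vartheta)=\int_0^{s_1}\frac{49\,V(\Phi_s\vartheta)}{(7-G(s))^2}\,\de s,
\]
where $\E|\mathcal R|\le C\int_0^{s_1}\E(G_N-G)^2\,\de s\le CT/N$.

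We have $|Y|\le CT$ and $\inf_{E'}Y-\sup_EY\ge cT$, so $\operatorname{Var}Y\ge cT^2$. We use \eqref{eq:PZ} for $Y$, Markov's inequality for $\mathcal R$, and the law of large numbers. For large $N$, with probability at least $c$, we have $|t_N-\ov t|\ge cT/\sqrt N$ and a fraction at least $c$ of the particles starts in $E$.

The clock $s_N$ of the particle system has speed bounded below. On this event, therefore, $|s_N(\ov t)-s_1|\ge cT/\sqrt N$. By \eqref{eq:bottle} and the monotonicity of $G_N$,
\[
|G_N(s_N(\ov t))-G_N(s_1)|\ge c\min\{1,T/\sqrt N\}.
\]
Finally, $7(F^N_{\ov t}-\ov F_{\ov t})=G_N(s_N(\ov t))-G(s_1)$, and $\E|G_N(s_1)-G(s_1)|\le C/\sqrt N$. Hence
\[
\cE_{\rm el}(N,1,T)+C/\sqrt N\ge c\min\{1,T/\sqrt N\}.
\]
By \eqref{eq:MC}, the left-hand side is at most a constant multiple of $\cE_{\rm el}(N,1,T)$.
\end{proof}

\section{Experts given by quantum circuits of growing depth}\label{sec:quantum}

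A \emph{quantum expert} on $m$ qubits has the form
\[
f(\theta,x)=\bra{0^m}U^\dagger(\theta,x)\,\cO\,U(\theta,x)\ket{0^m},\qquad\cO=\cO^\dagger,\quad\|\cO\|\le1 .
\]
The circuit $U$ has depth $L$ if it consists of $L$ layers, each made of one- and two-qubit gates with disjoint supports. The layout does not depend on $x$. A gate is either fixed, with arbitrary dependence on $x$, or trainable. The $j$-th trainable gate is $e^{-i\theta_j\cG_j/2}$, where $\cG_j$ is Hermitian and $\cG_j^2=\mathbb I$, so that $f$ is $2\pi$-periodic. Each parameter occurs in one gate. We order the gates layer by layer and number the parameters accordingly.

A gate \emph{precedes} another if they are joined by a chain of gates in strictly increasing layers, in which consecutive gates share a qubit. For trainable gates we then write $j\prec l$.

\begin{defn}
Let $C_j$ be the set of qubits acted on by the $j$-th trainable gate or by a gate that precedes it. The \emph{cone size} of the circuit is $\kappa=\max_q|\{j:q\in C_j\}|$.
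\end{defn}

If $j\prec l$, then $C_j\subseteq C_l$. So for each $j$ there are at most $\kappa$ indices $l$ with $j\prec l$.

\subsection{Derivatives and light cones}
The next lemma replaces the factor $d$ in \cite[Lemma 4.1]{MPD} by a multiple of $\kappa$, in the Euclidean norm. The gradient bound is the analogue of the variance bound for classical read-$k$ families (see \cite{GLSS} for their concentration), and centered vectors like those below also appear in \cite{AG}. The main point is the Hessian.

\begin{lem}\label{lem:cone}
Every quantum expert satisfies $|\nabla f|^2\le\kappa$ and $\|\nabla^2f\|\le8\kappa$.
\end{lem}

\begin{proof}
Fix $\theta$, $x$ and a unit vector $v\in\mathbb R^d$, and write $\Omega=\ket{0^m}$. Let $U_j$ be the product of the gates listed before the $j$-th trainable gate, and set
\[
H_j=U_j^\dagger\cG_jU_j-\av{\Omega,U_j^\dagger\cG_jU_j\Omega}\,\mathbb I .
\]
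Then $H_j$ is supported on $C_j$, with $\|H_j\|\le2$, $\|H_j\Omega\|\le1$ and $H_j\Omega\perp\Omega$.

If $j<l$ and $j\not\prec l$, then $[H_j,H_l]=0$. Indeed, write $U_l=WU_j$. The operator $W^\dagger\cG_lW$ acts only on the qubits of gate $l$ and of the gates of $W$ that precede it. None of these qubits belongs to gate $j$, so this operator commutes with $\cG_j$.

Up to a phase, $U(\theta+tv,x)\Omega=U(\theta,x)\psi(t)$, where $\psi(t)=e^{-itv_dH_d/2}\cdots e^{-itv_1H_1/2}\Omega$. We have $\dot\psi(0)=-\frac i2\Psi_1$ and $\ddot\psi(0)=-\frac14\Psi_2$, with
\[
\Psi_1=\sum_jv_jH_j\Omega,\qquad\Psi_2=\sum_{j,l}v_jv_l\chi_{jl},\qquad\chi_{jl}=H_{\max(j,l)}H_{\min(j,l)}\Omega .
\]
Note that $\|\chi_{jl}\|\le2$. Since $\|\cO\|\le1$,
\begin{equation}\label{eq:derivs}
|\partial_vf|\le\|\Psi_1\|,\qquad|\partial_v^2f|\le\tfrac12\|\Psi_1\|^2+\tfrac12\|\Psi_2\| .
\end{equation}

Label the computational basis by the sets $S$ of qubits in the state $1$. If each coordinate $S$ is nonzero in at most $M$ of the vectors $\varphi_\alpha$, the Cauchy--Schwarz inequality gives
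\begin{equation}\label{eq:overlap}
\Big\|\sum_\alpha\varphi_\alpha\Big\|^2\le M\sum_\alpha\|\varphi_\alpha\|^2 .
\end{equation}
Let $P_j$ be the projection onto the coordinates $S$ with $\emptyset\ne S\subseteq C_j$. We have $P_jH_j\Omega=H_j\Omega$, and a nonempty $S$ lies in at most $\kappa$ of the sets $C_j$. By \eqref{eq:overlap}, for every set $\mathcal J$ of indices,
\begin{equation}\label{eq:first}
\Big\|\sum_{j\in\mathcal J}v_jH_j\Omega\Big\|\le\sqrt\kappa .
\end{equation}
This proves the gradient bound.

Let $P_\emptyset$ be the projection onto $\Omega$. Let $\Pi_{jl}$ be the projection onto the coordinates $S\subseteq C_j\cup C_l$ that lie in neither $C_j$ nor $C_l$. All coordinates of $\chi_{jl}$ are subsets of $C_j\cup C_l$, so
\[
\chi_{jl}=(P_\emptyset+\Pi_{jl}-P_jP_l+P_j+P_l)\chi_{jl}.
\]
We bound the contribution of each term to $\Psi_2$.

\emph{The term $P_\emptyset$.} By the Cauchy--Schwarz inequality in $j$, its norm is at most
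\[
\sum_{j,l}|v_jv_l|\,|\av{H_j\Omega,H_l\Omega}|\le\sum_{S\ne\emptyset}\Big(\sum_j|v_j|\,|\bra SH_j\Omega\rangle|\Big)^2\le\kappa .
\]

\emph{The term $\Pi_{jl}$.} Each $S$ occurs for at most $2\kappa^2$ ordered pairs $(j,l)$. To see this, fix a qubit of $S$. One of the two cones contains it, which leaves at most $2\kappa$ choices for that cone and its position in the pair. Some qubit of $S$ lies outside the chosen cone. The other cone must contain this qubit, which leaves at most $\kappa$ choices. By \eqref{eq:overlap}, the contribution is at most $2\sqrt2\,\kappa$.

\emph{The term $P_jP_l$.} Each $S$ occurs for at most $\kappa^2$ pairs, so the contribution is at most $2\kappa$.

\emph{The terms $P_j$ and $P_l$.} Their contributions are equal by symmetry. Here we sum over $l$ before counting. Unless $j\prec l$, we have $\chi_{jl}=H_jH_l\Omega$, either by definition or by commutation. Hence \eqref{eq:first} gives
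\[
\Big\|\sum_lv_l\chi_{jl}\Big\|\le\|H_j\|\,\Big\|\sum_{l:\,j\not\prec l}v_lH_l\Omega\Big\|+2\sum_{l:\,j\prec l}|v_l|\le4\sqrt\kappa .
\]
Applying \eqref{eq:overlap} to the sum over $j$ yields $\|\sum_jv_jP_j\sum_lv_l\chi_{jl}\|\le4\kappa$.

Altogether $\|\Psi_2\|\le(11+2\sqrt2)\kappa\le14\kappa$. By \eqref{eq:derivs}, $|\partial_v^2f|\le8\kappa$.
\end{proof}

\subsection{Five classes of circuits}
We consider the following classes, each with an associated number $K$. The number of qubits is unrestricted.
\begin{itemize}
\item[(C1)] Quantum experts with cone size at most $K$, where $K\ge1$ is an integer.
\item[(C2)] Quantum experts of depth $L$. We set $K=2^L$.
\item[(C3)] Quantum experts of depth $L$ with $\cO=\sum_q\cO_q$, where $\cO_q$ acts on qubit $q$ and $\sum_q\|\cO_q\|\le1$. We set $K=2^{L/2}$.
\item[(C4)] Quantum experts of depth $L$ with nearest-neighbour gates on $\mathbb Z^D$. We set $K=L^{D+1}$.
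\item[(C5)] The experts $f_\gamma(\theta,x)=\E f(\theta+\sqrt\gamma\,\mathbf z,x)$, where $f$ is any quantum expert, $\mathbf z$ is a standard Gaussian vector, and $0<\gamma\le1$. We set $K=1/\gamma$.
\end{itemize}
In (C5), the average amounts to following each trainable gate by the dephasing channel that applies $\cG_j$ with probability $(1-e^{-\gamma/2})/2$. In (C2)--(C4), we assume $L\ge L_0$ for a suitable constant $L_0$. In (C4), all constants may depend on $D$.

\begin{lem}\label{lem:classes}
The experts in each class satisfy Assumption~\ref{ass} with $\Lambda=CK$.
\end{lem}

\begin{proof}
For (C1) this is Lemma~\ref{lem:cone}. For (C2) and (C4), fix a qubit $q$ and let $\mathcal N_0=\{q\}$. Obtain $\mathcal N_\ell$ from $\mathcal N_{\ell-1}$ by adding the supports of the gates of layer $\ell$ that meet $\mathcal N_{\ell-1}$. A gate $j$ of layer $\ell$ with $q\in C_j$ meets $\mathcal N_{\ell-1}$, so there are at most $|\mathcal N_{\ell-1}|$ such gates. In general $|\mathcal N_{\ell-1}|\le2^{\ell-1}$, which gives $\kappa\le2^L$. On the lattice $|\mathcal N_{\ell-1}|\le(2L)^D$, which gives $\kappa\le2^DL^{D+1}$.

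For (C3), the triangle inequality reduces the claim to an observable acting on one qubit $q$. Delete every gate that neither acts on $q$ nor precedes a gate acting on $q$. This does not change the expert, and it leaves at most $2^{L-\ell}$ gates in layer $\ell$. The remaining circuit has
\[
\kappa\le\sum_{\ell=1}^L\min\{2^{\ell-1},2^{L-\ell}\}\le3\cdot2^{L/2}.
\]

For (C5), we use the idea that rules out Heisenberg scaling in noisy metrology \cite{DKG}: the parameter enters only through a classical probability density. For a unit vector $v$, Gaussian integration by parts gives
\[
|\partial_vf_\gamma|\le\gamma^{-1/2}\,\E|v\cdot\mathbf z|\le\gamma^{-1/2},\qquad
|\partial_v^2f_\gamma|\le\gamma^{-1}\,\E|(v\cdot\mathbf z)^2-1|\le2/\gamma .\qedhere
\]
\end{proof}

For the converse, split $\theta\in\T^{3k}$ into three blocks of length $k$, and let $\vartheta(\theta)\in\T^3$ be the vector of block sums.

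\begin{lem}\label{lem:realize}
Set $\lambda=1$ for (C1)--(C4) and $\lambda=e^{-3/2}$ for (C5). For each class there is an integer $k\ge cK$ such that the class contains
\[
f(\theta,x)=\lambda\,g(\vartheta(\theta),x)
\]
for every elementary expert $g$. For (C2), one can take $k=2^{L-2}$.

Moreover, train $f$ with labels $\lambda y_j$ and $g$ with labels $y_j$. Then $F^N_t$ and $\ov F_t$ for $f$ are $\lambda$ times those for $g$ at time $\lambda^2kt$.
\end{lem}

\begin{proof}
Prepare three registers in the GHZ state, using one Hadamard gate and CNOT gates for each. In each register, apply $k$ rotations $e^{-i\theta_jZ/2}$ to any of its qubits. Up to a phase, register $a\in\{1,2,3\}$ is then in the state
\[
\big(\ket{0\cdots0}+e^{i\vartheta_a}\ket{1\cdots1}\big)/\sqrt2 .
\]
The operators $X\otimes X\otimes\dots\otimes X$ and $Y\otimes X\otimes\dots\otimes X$ have expectations $\cos\vartheta_a$ and $\sin\vartheta_a$. Substituting them into the monomials of $g(\cdot,x)$ gives an observable $\cO_x$ with $\|\cO_x\|\le1$ and expectation $g(\vartheta,x)$. Write $x$ in a further register with one layer of NOT gates, and take $\cO=\sum_x\ket x\bra x\otimes\cO_x$. It remains to arrange the gates for each class.

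For (C1), use registers of one qubit and $k=K$.

For (C2), a binary tree of CNOT gates prepares a GHZ state on $2^{L-2}$ qubits within $L-1$ layers. The last layer rotates all of them.

For (C3), use registers of $k=2^r$ qubits, and undo the CNOT trees after the rotations. This takes $2r+2$ layers in total. The three phases now sit on three qubits, so $\cO_x$ can be taken to act on these. Add a fourth qubit in the state $\ket0$. The operator
\[
\cO_x\otimes Z+\sqrt{\mathbb I-\cO_x^2}\otimes X
\]
has the same expectation as $\cO_x$. It is Hermitian, unitary and traceless, so it equals $W_x^\dagger Z_1W_x$ for a four-qubit unitary $W_x$. Every such unitary is a product of a bounded number of two-qubit gates \cite{Bar}, which fit in a fixed layout after padding with identities. Append $W_x$ and measure $Z_1$. We may thus take $r=L/2-O(1)$.

For (C4), let each register be a cube of side $r=\lfloor L/(2D)\rfloor$. Spreading along one coordinate at a time prepares the GHZ state in $1+D(r-1)\le L/2$ layers. Then apply $\lfloor L/2\rfloor$ full layers of rotations, so that $k=r^D\lfloor L/2\rfloor$.

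For (C5), use registers of one qubit and $k=\lfloor1/\gamma\rfloor$. The noise multiplies each factor $\cos\vartheta_a$ or $\sin\vartheta_a$ by $e^{-k\gamma/2}\ge e^{-1/2}$. Divide each coefficient of $\lambda g$ by the damping factor of its monomial. The result is still elementary, and its noisy realization is $\lambda g$.

Finally, $\vartheta$ maps the uniform measure to the uniform measure. Summing \eqref{eq:flows} over each block gives the equations for $g$, with the field multiplied by $\lambda^2k$. The last claim follows by uniqueness.
\end{proof}

\subsection{The thresholds}
\begin{thm}[worst-case error of the mean-field limit]\label{thm:main}
Let $\cC$ be one of the classes (C1)--(C5), and let $N\ge1$ and $T>0$.
\begin{itemize}
\item[(I)] For one training example, $\cE_\cC(N,1,T)\asymp\min\{1,(1+KT)/\sqrt N\}$.
\item[(II)] For $n\ge2$, we have $c/\sqrt N\le\cE_\cC(N,n,T)\le e^{CKnT}/\sqrt N$.
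\item[(III)] For $n\ge2$ and $N\le e^{cKnT}$, we have $\cE_\cC(N,n,T)\ge c$.
\end{itemize}
\end{thm}

\begin{proof}
The upper bounds follow from Proposition~\ref{prop:upper}, Lemma~\ref{lem:classes} and $\cE_\cC\le2$. Lemma~\ref{lem:realize} gives
\[
\cE_\cC(N,n,T)\ge\lambda\,\cE_{\rm el}(N,n,\lambda^2kT),\qquad k\ge cK .
\]
The lower bounds in (I), (II) and (III) now follow from Proposition~\ref{prop:one}, inequality \eqref{eq:MC} and Corollary~\ref{cor:exp}, respectively.
\end{proof}

\begin{cor}\label{cor:main}
There is $\varepsilon_0>0$ such that, for each of the five classes and $0<\varepsilon\le\varepsilon_0$,
\[
N_*\asymp(1+KT)^2/\varepsilon^2\quad(n=1),\qquad\qquad\log N_*\asymp KnT+\log(1/\varepsilon)\quad(n\ge2).
\]
Moreover, for fixed $n\ge2$ and $T>0$ there are $c_1,C_1>0$, depending also on $n$ and $T$, such that $\cE_\cC\le N^{-1/4}$ if $K\le c_1\log N$, and $\cE_\cC\ge c$ if $K\ge C_1\log N$.
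\end{cor}

\begin{proof}
The estimate for $n=1$ follows from (I). For $n\ge2$ and small $\varepsilon$, assertions (II) and (III) give
\[
\max\{e^{cKnT},\,c/\varepsilon^2\}\le N_*\le1+e^{2CKnT}/\varepsilon^2 .
\]
Taking logarithms proves the second estimate. The last claim follows by inserting the conditions on $K$ into (II) and (III).
\end{proof}

Solving $K\asymp\log N$ for $L$ gives the critical depths listed in the introduction. We conclude with a single sequence of circuits that displays both sides of the threshold.

\begin{thm}[doubling of the training speed]\label{thm:qdouble}
For large $L$, set $k=2^{L-2}$, $\eta=1/k$ and $\delta=e^{-k/L}$. Let $f_L$ be the expert of depth $L$ that Lemma~\ref{lem:realize} associates with \eqref{eq:example} in the class (C2), and train it on $(x_\pm,\pm1)$. Let $L,N\to\infty$, fix $t>0$, and let $\Gamma$ be as in \eqref{eq:Gamma}. Then $\ov F_t(x_\pm)\to\pm\Gamma(t)$, and:
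\begin{itemize}
\item[(I)] if $\limsup L/\log_2\log N<1$, then $F^N_t(x_\pm)\to\pm\Gamma(t)$ in probability;
\item[(II)] if $\liminf L/\log_2\log N>1$, then $F^N_t(x_\pm)\to\pm\Gamma(2t)$ in probability.
\end{itemize}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:realize}, time $t$ for $f_L$ corresponds to time $t/\eta$ for \eqref{eq:example}. The limit of $\ov F_t$ is therefore given by Theorem~\ref{thm:double}(I).

In case (I) we have $2^L=o(\log N)$, and the error tends to zero by Theorem~\ref{thm:main}(II).

In case (II) we eventually have $\log N\le k/L$. Hence $\delta\sqrt N/\eta\le ke^{-k/(2L)}\to0$, while $\eta\log\delta=-1/L\to0$. Theorem~\ref{thm:double}(II) applies.
\end{proof}

\section{Conclusions}\label{sec:concl}
We have found how far the mean-field description of the function generated by a mixture of quantum experts extends to circuits that grow with $N$. The numbers of qubits and parameters are no obstacle, even for global observables. The obstacle is the number of trainable gates that one input qubit can reach. With one training example, the worst-case number of experts is quadratic in this quantity. With two or more it is exponential, so the exponent given by Gr\"onwall's inequality is optimal up to a constant factor, jointly in the cone size, the number of examples and the training time. A fixed amount of dephasing on the trainable gates removes the restriction on the depth.

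Some questions remain open:
\begin{itemize}
\item Our exponential lower bound uses labels that respect a symmetry of the expert. Does it hold for an open set of labels of size independent of the depth?
\item The thresholds are worst-case. Where do they lie when the fixed gates of the circuit are drawn at random?
\item Above the threshold, our example has a deterministic limit different from the mean-field one. Is there a general evolution equation that describes such joint limits?
\end{itemize}

\begin{thebibliography}{99}
\bibitem{AG} O.~Al-Ghattas and D.~Gamarnik, \emph{Circuit complexity lower bounds for quantum spin glasses}, arXiv:2607.14384.
\bibitem{AM} A.~Anshu and T.~Metger, \emph{Concentration bounds for quantum states and limitations on the QAOA from polynomial approximations}, Quantum 7 (2023), 999.
\bibitem{Bar} A.~Barenco et al., \emph{Elementary gates for quantum computation}, Phys. Rev. A 52 (1995), 3457--3467.
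\bibitem{BG} N.~Berglund and B.~Gentz, \emph{Pathwise description of dynamic pitchfork bifurcations with additive noise}, Probab. Theory Related Fields 122 (2002), 341--388.
\bibitem{DMRF} G.~De Palma, M.~Marvian, C.~Rouz\'e and D.~Stilck Fran\c ca, \emph{Limitations of variational quantum algorithms: a quantum optimal transport approach}, PRX Quantum 4 (2023), 010309.
\bibitem{DKG} R.~Demkowicz-Dobrza\'nski, J.~Ko\l ody\'nski and M.~Gu\c t\u a, \emph{The elusive Heisenberg limit in quantum-enhanced metrology}, Nat. Commun. 3 (2012), 1063.
\bibitem{GLSS} D.~Gavinsky, S.~Lovett, M.~Saks and S.~Srinivasan, \emph{A tail bound for read-$k$ families of functions}, Random Structures Algorithms 47 (2015), 99--108.
\bibitem{GLM} V.~Giovannetti, S.~Lloyd and L.~Maccone, \emph{Quantum metrology}, Phys. Rev. Lett. 96 (2006), 010401.
\bibitem{GD} F.~Girardi and G.~De Palma, \emph{Trained quantum neural networks are Gaussian processes}, arXiv:2402.08726.
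\bibitem{GB} M.~Glasgow and J.~Bruna, \emph{Uniform-in-time weak propagation-of-chaos in shallow neural networks}, arXiv:2605.22010.
\bibitem{GWB} M.~Glasgow, D.~Wu and J.~Bruna, \emph{Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time}, arXiv:2504.13110.
\bibitem{HN} D.~Han-Kwan and T.~T.~Nguyen, \emph{Instabilities in the mean field limit}, J. Stat. Phys. 162 (2016), 1639--1653.
\bibitem{MMM} S.~Mei, T.~Misiakiewicz and A.~Montanari, \emph{Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit}, Conference on Learning Theory, 2019.
\bibitem{MH} A.~Melchor Hernandez, \emph{On a central limit theorem and Sanov's principle for quantum neural networks}, arXiv:2606.21721.
\bibitem{MPD} A.~Melchor Hernandez, D.~Pastorello and G.~De Palma, \emph{Mean-field limit from general mixtures of experts to quantum neural networks}, arXiv:2501.14660.
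\bibitem{Ne} A.~I.~Neishtadt, \emph{Persistence of stability loss for dynamical bifurcations I}, Differential Equations 23 (1987), 1385--1391.
\bibitem{Sz} A.-S.~Sznitman, \emph{Topics in propagation of chaos}, Lecture Notes in Math. 1464, Springer, 1991, 165--251.
\bibitem{TBD} P.~A.~X.~Tognini, L.~Banchi and G.~De Palma, \emph{Solving MNIST with a globally trained mixture of quantum experts}, arXiv:2505.14789.
\bibitem{WY} Y.~Wang and J.~Yang, \emph{Identical mean-field predictions, exponentially different width requirements}, arXiv:2612.44103.
\end{thebibliography}

\end{document}
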